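\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\setlist{nosep}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Result}[Theorem]{Result}

\newcommand{\E}{\mathbb{E}}
\newcommand{\sw}{\mathsf{SW}}
\newcommand{\opt}{\mathsf{OPT}}

\title{\bf A Greedy Lottery for Ad Auctions with\\ Nearest-Neighbor Externalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Nearest-Neighbor model of Aggarwal, Wang and Zhao, ad slots are points of a metric space of diameter at most $1$, and the value of a displayed ad is multiplied by its distance to the closest other displayed ad. Their main theorem gives a randomized polynomial-time $18$-approximation of the optimal welfare that is monotone and can be made truthful.

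We give a simpler proof of this theorem, with ratio $4$ in place of $18$. We keep their linear program and round it by one greedy procedure. The procedure builds a lottery over matchings in which each advertiser's expected value is exactly a quarter of its value in the linear program. VCG payments then give a mechanism that is truthful in expectation for arbitrary nonnegative slot-dependent values. Unlike the earlier mechanism, it adds no auxiliary slots or advertisers to the instance.
\end{abstract}

\section{Introduction}

A web page usually carries several ads at once, and ads that sit close together take attention from one another. Aggarwal, Wang and Zhao \cite{AWZ26} model this effect by placing the slots in a metric space. In their Nearest-Neighbor model, an ad is discounted by its distance to the nearest competitor on the page. Their main theorem is that welfare in this model can be approximated within a factor of $18$ by a truthful polynomial-time mechanism.

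The difficulty is that a truthful auction needs more from a rounding algorithm than a lower bound on welfare. An ad whose neighbors happen to be rounded away is worth more than the linear program predicted, and an advertiser might bid so as to collect this surplus. The proof in \cite{AWZ26} therefore controls two things separately: how often an ad is shown, and the discount it receives when shown. Only their combined effect matters to the advertiser, which suggests a question: \emph{can a single rounding step control the expected discounted value directly?}

We show that it can. We give each variable of the linear program a quota of discounted display time, and we keep showing greedy matchings until every quota is used up.

\subsection{The Model}

There are $n$ advertisers and $m$ slots. The slots carry a public metric $d:[m]\times[m]\to[0,1]$, and advertiser $i$ has a value $v_{i,j}\ge 0$ for slot $j$. All input numbers are rational. An outcome is a matching $M\subseteq[n]\times[m]$, possibly empty, and $S(M)$ is its set of occupied slots.

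\paragraph{Nearest-Neighbor model.}
The discount of a slot $j$ in an occupied set $S$ is
\[
\delta(j,S) ~:=~ \min\big(\{1\}\cup\{d(j,j') : j'\in S\setminus\{j\}\}\big).
\]
The \emph{exposure} $e_{i,j}(M)$ is $\delta(j,S(M))$ if $(i,j)\in M$, and $0$ otherwise. Advertiser $i$ has value $\sum_j v_{i,j}\,e_{i,j}(M)$ for $M$. The social welfare and its optimum are
\[
\sw(M) ~:=~ \sum_{i,j} v_{i,j}\, e_{i,j}(M), \qquad \opt ~:=~ \max_M \sw(M).
\]

\paragraph{Allocation and auction.}
In the allocation problem, the values are known. In the auction problem, the whole vector $v_i=(v_{i,j})_{j\in[m]}$ is private, and advertiser $i$ submits a nonnegative bid vector $b_i$. A mechanism maps the bids to payments and a \emph{lottery}, that is, an explicitly listed distribution over matchings. Utility is expected value minus payment. A mechanism is \emph{truthful in expectation} if bidding $v_i$ maximizes the utility of $i$ whatever the others bid, and \emph{individually rational} if this utility is nonnegative. As in \cite{AWZ26}, guarantees for randomized mechanisms hold in expectation over the mechanism's coins.

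\subsection{Our Results}

We prove the main result of \cite{AWZ26} (Result 1.1 there, formally Theorems 2.1 and 2.6) with a smaller constant.

\begin{Result}[Informal Theorems~\ref{thm:alloc} and~\ref{thm:auction}]
\label{res:main}
In the Nearest-Neighbor model, with any metric of diameter at most $1$ and any nonnegative values, a lottery with expected welfare at least $\opt/4$ can be computed in polynomial time. The allocation rule is monotone in the bids, and polynomial-time payments make it truthful in expectation.
\end{Result}

The proof is self-contained apart from the fact that rational linear programs can be solved exactly in polynomial time \cite{Kha79}. We do not revisit the other results of \cite{AWZ26}, and we do not claim that the ratio $4$ is optimal.

\paragraph{What becomes simpler.}
Our linear program and the argument that it is a relaxation (Lemma~\ref{lma:relax}) are those of \cite{BGMS16,AWZ26}, up to notation. The rest of the proof in \cite{AWZ26} has three parts.
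\begin{enumerate}
\item The instance is reduced to a disk selection problem with two notions of feasibility, and solutions are translated in both directions.
\item Disks are sampled, conflicts are discarded, and the survivors are sampled again, with probabilities chosen to cancel the chance of a conflict.
\item For truthfulness, a new slot holding a zero-value advertiser is added at a prescribed distance from each winner, in order to fix that winner's discount.
\end{enumerate}
Lemma~\ref{lma:round} replaces all three by one deterministic loop on the original slots. Because the loop charges each ad for the discount it actually receives, there is no surplus to correct afterwards. The only inequality to be checked is that the weights of the matchings add up to at most $1$, and it follows from two constraints of the linear program.

\subsection{Related Work}

\paragraph{Diverse subsets of a metric space.}
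With unit values, the welfare is the sum-min diversity of the occupied slots. Bhaskara, Ghadiri, Mirrokni and Svensson \cite{BGMS16} gave the first constant approximation for that objective, using a linear program that packs balls around the chosen points. The extension to heterogeneous advertisers is due to \cite{AWZ26}.

\paragraph{Truthfulness by exact rounding.}
The plan of realizing a scaled fractional optimum exactly and then charging VCG payments \cite{Vic61,Cla71,Gro73} is due to Lavi and Swamy \cite{LS11}. Their general decomposition uses the ellipsoid method; see \cite{KFB14,EMR14} for alternatives, and \cite{HKV10} for an application to bidders with spatial conflicts. We follow their plan but use none of these decomposition theorems. In the cascade model of externalities, Liu, Liang, Zhang, He and Qian \cite{LLZHQ26} pursue a similar goal: they omit ads at random so that the true click probabilities match a formula that can be optimized exactly.

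\paragraph{Greedy coloring and scheduling.}
Bar-Noy, Guha, Naor and Schieber \cite{BGNS01} round an interval scheduling program by greedy coloring. They lose a factor of $2$, one unit for a job constraint and one for a point constraint, and our factor of $2$ for conflicts arises in the same way. Repeatedly serving a greedy conflict-free set is known in wireless networks as maximal scheduling with priorities \cite{LN11}. Bounding a schedule through the last job to finish goes back to Graham \cite{Gra66}. Our contribution is to run such a schedule with the true discounts as service rates, which makes the rounding exact despite the externalities.

\section{A Truthful 4-Approximation for the Nearest-Neighbor Model}

This section proves Result~\ref{res:main}. We treat the allocation problem first and add payments at the end.

\subsection{The Allocation Rule}

\begin{Theorem}
\label{thm:alloc}
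For every Nearest-Neighbor instance, one can compute in deterministic polynomial time a lottery over matchings $M$ with $\E[\sw(M)]\ge\opt/4$. In particular, the best matching in the lottery is a deterministic $4$-approximation for the allocation problem.
\end{Theorem}

The linear program has one variable for each way of giving an advertiser a slot and a discount.

\begin{Definition}[Requests]
A \emph{request} is a triple $a=(i_a,j_a,r_a)$ consisting of an advertiser $i_a$, a slot $j_a$, and a number $r_a\in\{1\}\cup\{d(j_a,j):j\neq j_a\}$. Its \emph{ball} is $B_a:=\{j\in[m]: d(j_a,j)<r_a/2\}$.
\end{Definition}

There are at most $nm^2$ requests. Let $P$ be the polytope of vectors $x\ge0$, indexed by requests, that satisfy
\begin{equation}
\sum_{a:\,i_a=i}x_a\le1 \quad \text{for all } i\in[n],
\qquad
\sum_{a:\,j\in B_a}x_a\le1 \quad \text{for all } j\in[m].
\label{eq:P}
\end{equation}
Note that $P$ does not depend on the values. For $x\in P$, define the linear functions
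\[
y_{i,j}(x) ~:=~ \frac14\sum_{a:\,(i_a,j_a)=(i,j)} r_a x_a,
\qquad
V(v,x) ~:=~ \sum_{i,j}v_{i,j}\,y_{i,j}(x).
\]

\begin{Lemma}
\label{lma:relax}
$\max_{x\in P}V(v,x)\ge\opt/4$.
\end{Lemma}

\begin{proof}
Take an optimal matching $M$. For each $(i,j)\in M$ choose the request $(i,j,\delta(j,S(M)))$, and let $x$ be the indicator vector of the chosen requests. Then $V(v,x)=\opt/4$, and the advertiser constraints hold. Two distinct chosen requests $a,c$ satisfy $r_a,r_c\le d(j_a,j_c)$. A slot in $B_a\cap B_c$ would therefore give, by the triangle inequality,
\[
d(j_a,j_c) ~<~ r_a/2+r_c/2 ~\le~ d(j_a,j_c).
\]
So the chosen balls are disjoint, and $x\in P$.
\end{proof}

The main step is that the numbers $y_{i,j}(x)$ can be realized exactly as expected exposures.

\begin{Lemma}
\label{lma:round}
Given a rational $x\in P$, one can compute in polynomial time a lottery over matchings $M$ such that $\E[e_{i,j}(M)]=y_{i,j}(x)$ for all $i$ and $j$.
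\end{Lemma}

We prove Lemma~\ref{lma:round} in Section~\ref{sec:round}, after deriving the theorem from it.

\begin{proof}[Proof of Theorem~\ref{thm:alloc}]
Find $x\in P$ maximizing $V(v,x)$ by linear programming, and apply Lemma~\ref{lma:round} to it. Then $\E[\sw(M)]=V(v,x)$, which is at least $\opt/4$ by Lemma~\ref{lma:relax}.
\end{proof}

\subsection{Proof of Lemma~\ref{lma:round} via Greedy Time Sharing}
\label{sec:round}

Say that a request $c$ \emph{blocks} a request $a$ if $i_c=i_a$ or $j_a\in B_c$. In particular, every request blocks itself. Adding the constraints in \eqref{eq:P} for advertiser $i_a$ and slot $j_a$ gives
\begin{equation}
\sum_{c \text{ blocks } a}x_c ~\le~ 2 \qquad\text{for every request } a.
\label{eq:load}
\end{equation}

Algorithm~\ref{alg:lottery} builds the lottery. One can think of $\lambda_t$ as the time for which the matching $M_t$ is on display. During this time each displayed request uses up its quota $q_a$ at a rate equal to its discount, and the round ends when one of these quotas runs out.

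\begin{algorithm}[ht]
\caption{\textsc{Greedy Lottery}}
\label{alg:lottery}
\KwIn{A point $x\in P$}
Set $q_a\gets r_ax_a/4$ for every request $a$.\\
\For{$t=1,2,\dots$, as long as some $q_a$ is positive}{
Scan the requests with $q_a>0$ in non-increasing order of $r_a$, accepting each one that is not blocked by a request accepted earlier in this round. Let $A_t$ be the accepted set.\\
Let $M_t:=\{(i_a,j_a):a\in A_t\}$, and let $\delta_{t,a}:=\delta(j_a,S(M_t))$ for $a\in A_t$.\\
Let $\lambda_t:=\min_{a\in A_t} q_a/\delta_{t,a}$, and set $q_a\gets q_a-\lambda_t\delta_{t,a}$ for every $a\in A_t$.
}
\KwOut{The lottery that gives $M_t$ probability $\lambda_t$, and the empty matching the rest}
\end{algorithm}

\paragraph{Each round yields a matching.}
The set $A_t$ is nonempty, since the first request scanned is accepted. If $c$ is accepted before $a$ in round $t$, then $c$ does not block $a$ and $r_c\ge r_a$. Hence $i_c\neq i_a$ and
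\[
d(j_c,j_a) ~\ge~ r_c/2 ~=~ \max\{r_a,r_c\}/2 ~>~ 0.
\]
So the requests in $A_t$ have distinct advertisers and distinct slots, and $M_t$ is a matching. Together with $r_a\le1$, the same inequality gives $\delta_{t,a}\ge r_a/2$ for every $a\in A_t$.

\paragraph{The quotas are met exactly.}
By the choice of $\lambda_t$, the quotas stay nonnegative, and every round brings a positive quota to $0$. The loop therefore stops after at most $nm^2$ rounds, with
\begin{equation}
\sum_{t:\,a\in A_t}\lambda_t\,\delta_{t,a} ~=~ r_ax_a/4 \qquad\text{for every request } a.
\label{eq:exact}
\end{equation}
Summing \eqref{eq:exact} over the requests with $(i_a,j_a)=(i,j)$ gives $\sum_t\lambda_t\,e_{i,j}(M_t)=y_{i,j}(x)$, which is the required identity.

\paragraph{The weights sum to at most $1$.}
Since $\delta_{t,c}\ge r_c/2$, equation \eqref{eq:exact} gives $\sum_{t:\,c\in A_t}\lambda_t\le x_c/2$ for every request $c$. If there are no rounds, there is nothing to prove. Otherwise, let $a$ be a request accepted in the last round. Its quota was positive at the start of every round, so it was scanned in every round. Thus every $A_t$ contains a request that blocks $a$, possibly $a$ itself. By \eqref{eq:load},
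\[
\sum_t\lambda_t ~\le~ \sum_{c\text{ blocks }a}\ \sum_{t:\,c\in A_t}\lambda_t ~\le~ \sum_{c\text{ blocks }a}\frac{x_c}{2} ~\le~ 1.
\]
So the output is a probability distribution.

\paragraph{Efficiency.}
There are polynomially many arithmetic operations, so it remains to bound the size of the numbers. Let $D$ be the least common denominator of the distances. If $c$ attains the minimum defining $\lambda_t$, then round $t$ subtracts $q_c\,(D\delta_{t,a})/(D\delta_{t,c})$ from each accepted $q_a$. This multiplies a common denominator of the quotas by the integer $D\delta_{t,c}\le D$. The quotas lie in $[0,1]$ and there are at most $nm^2$ rounds, so all numbers have polynomial bit length. This proves Lemma~\ref{lma:round}. \qed

\subsection{From the Allocation Rule to a Truthful Mechanism}

Given bids $b$, let $x(b)$ be the maximizer of $V(b,x)$ over $P$ returned by a fixed polynomial-time solver. The mechanism draws its matching from the lottery of Lemma~\ref{lma:round} for $x(b)$, as in Theorem~\ref{thm:alloc}. Write $Y_{i,j}(b):=y_{i,j}(x(b))$ for the expected exposures. Let $(0,b_{-i})$ denote the bids with $b_i$ replaced by zero. Advertiser $i$ is charged the VCG payment
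\[
p_i(b) ~:=~ h_i(b_{-i})-V\big((0,b_{-i}),x(b)\big),
\qquad\text{where}\quad
h_i(b_{-i}) ~:=~ \max_{x\in P}V\big((0,b_{-i}),x\big).
\]
These payments are nonnegative, and computing them takes $n$ further linear programs.

\begin{Theorem}
\label{thm:auction}
For every Nearest-Neighbor instance, this mechanism is truthful in expectation and individually rational, and at truthful bids its expected welfare is at least $\opt/4$. Its allocation rule is monotone in the following two senses.
\begin{enumerate}
\item The expected welfare, measured with the bids as values, is non-decreasing in every bid.
\item If $b$ and $b'$ differ only in the bids of advertiser $i$, then
\[
\sum_j\,(b'_{i,j}-b_{i,j})\big(Y_{i,j}(b')-Y_{i,j}(b)\big) ~\ge~ 0.
\]
\end{enumerate}
\end{Theorem}

\begin{proof}
The welfare bound is Theorem~\ref{thm:alloc}. By Lemma~\ref{lma:round}, the utility of advertiser $i$ at bids $b$ is
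\[
\sum_j v_{i,j}\,y_{i,j}(x(b))-p_i(b) ~=~ V\big((v_i,b_{-i}),x(b)\big)-h_i(b_{-i}).
\]
The last term does not depend on $b_i$. Every bid leads to a point $x(b)\in P$, and the bid $b_i=v_i$ leads to a point that maximizes the first term over $P$. This proves truthfulness. That maximum is at least $h_i(b_{-i})$ because $v_i\ge0$ and $y\ge0$, which proves individual rationality.

The welfare in (1) equals $\max_{x\in P}V(b,x)$, a maximum of non-decreasing functions of $b$. For (2), add the inequalities $V(b,x(b))\ge V(b,x(b'))$ and $V(b',x(b'))\ge V(b',x(b))$.
\end{proof}

Property (1) is the monotonicity established in \cite{AWZ26}. Property (2) shows that raising the bid $b_{i,j}$ alone never lowers the expected exposure of $i$ in slot $j$. When $b_{i,j}=w_iu_{i,j}$ with public $u_{i,j}\ge0$, it also shows that $\sum_j u_{i,j}Y_{i,j}(b)$ is non-decreasing in $w_i$, which is the condition in Myerson's lemma \cite{Mye81}.

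\end{document}
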